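\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\def\Q{\mathcal{Q}}
\def\eps{\varepsilon}

\begin{document}

\title{Proportionality by Item Deletion\\ with Unequal Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In \textsc{Proportionality by Item Deletion (PID)}, $n$ agents strictly rank $m$ indivisible items, and we may delete at most $k$ items so that the others can be allocated proportionally. The problem is known to be polynomial-time solvable for three agents. We ask whether this is because there are only three agents, or because each of them is entitled to a third of the items. To separate the two explanations, we allow arbitrary rational shares, the smallest being $\eps$.
We show that PID then becomes $\mathsf{NP}$-complete for three agents. Our reduction works for \emph{every} share vector with at least three agents: in time polynomial in the common denominator of the shares, it encodes any 3-CNF formula with at most $1/(150\eps)$ clauses. Conversely, the solutions of size $k$ can be counted in $(k+2)^{O(n/\eps)}m^{O(1)}$ time, which is polynomial if the shares are bounded away from zero. For each fixed $n\ge 3$, the same algorithm runs in $2^{O(k+1/\eps)}m^{O(1)}$ time, while $2^{o(k+1/\eps)}m^{O(1)}$ time would contradict the Exponential Time Hypothesis. The case of two agents is exceptional: we solve it in polynomial time for all shares.
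\end{abstract}

\section{Introduction}

Suppose that indivisible items are to be divided among agents who report only how they rank them. An allocation is \emph{proportional} if each agent obtains her due fraction of the total utility under all additive utilities that agree with her ranking. This is a demanding requirement, and it may be necessary to leave some items unallocated. Dorn, de Haan, and Schlotter~\cite{DHS} studied the problem of leaving out as few items as possible, under the name \textsc{Proportionality by Item Deletion (PID)}. They solved it in polynomial time for three agents, and proved it intractable when the number of agents is part of the input.

In their model each of the $n$ agents is due the fraction $1/n$. The number $n$ therefore plays two roles: it is the number of rankings that have to be reconciled, and it is the reciprocal of the smallest share. Which of these determines the difficulty of the problem? The two roles come apart as soon as the shares are unequal, as they often are among heirs or business partners. Can we still solve PID efficiently for two equal partners and one minority shareholder?

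We show that we cannot, unless $\mathsf{P}=\mathsf{NP}$. A single agent with a small share is enough to make the problem hard, no matter how the remainder is split among two or more other agents. If no share is small, or if there are only two agents, then the problem is tractable.

\subsection{Related Work}

Pruhs and Woeginger~\cite{PW} reduced the existence of a proportional allocation under strict rankings to bipartite matching. Aziz et al.~\cite{AGMW} extended this to ties and to unequal entitlements; the notion we use is also known as weighted SD-proportionality. Vishwa Prakash and Nimbhorkar~\cite{VN} gave a matching characterization of its relaxation ``up to one item,'' which can always be satisfied. In these results the set of items is given, and unequal shares do not affect polynomial-time solvability.

Brams et al.~\cite{BKK} showed how to find a largest envy-free partial allocation for two agents with equal shares, a case in which envy-freeness and proportionality coincide. Aziz et al.~\cite{ASW} placed this problem in a general framework of control in fair division. The work closest to ours is that of Dorn et al.~\cite{DHS}. For equal shares, they gave the three-agent algorithm mentioned above, and showed that with arbitrarily many agents PID is $\mathsf{NP}$-complete and $\mathsf{W}[3]$-hard in the number of deletions. The journal version of their paper adds an inapproximability result. We are not aware of earlier work on PID with unequal shares, or on counting its solutions.

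We borrow from~\cite{DHS} the notions of prefix, obstruction, and boundary. Our Lemma~\ref{lem-narrow} generalizes their observation that, for three equal agents, a minimal obstruction has at most three boundary items.

\subsection{Our Contribution}

Let $m$ be the number of items, $k$ the number of deletions allowed, $\eps$ the smallest share, and $D$ the least common denominator of the shares. Preferences are strict throughout.

Our main result is Theorem~\ref{thm-hard} in Section~\ref{sec-hard}. Given \emph{any} share vector for at least three agents and a 3-CNF formula with at most $1/(150\eps)$ clauses, it produces an equivalent instance of PID with exactly these shares, in time polynomial in $D$. Hence, when the shares are part of the input, PID is $\mathsf{NP}$-complete for every fixed $n\ge3$, and the minimum number of deletions is $\mathsf{NP}$-hard to approximate within $m^{1-\delta}$ for any $\delta>0$ (Corollary~\ref{cor-hard}).

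In Section~\ref{sec-count} we show that small shares are also necessary for hardness. Theorem~\ref{thm-count} counts the solutions of size $k$ in $(k+2)^{O(n/\eps)}m^{O(1)}$ time, however large $D$ is. For fixed $n$ the running time is also $2^{O(k+1/\eps)}m^{O(1)}$, and for $n\geq 3$ this exponent cannot be lowered to $o(k+1/\eps)$ under the Exponential Time Hypothesis (ETH). The special case $\eps=1/n$ answers two questions from the conclusion of the arXiv version of~\cite{DHS}: with equal shares, PID is polynomial-time solvable for constant $n$, and fixed-parameter tractable in $(k,n)$.

In Section~\ref{sec-two} we prove that the assumption $n\ge 3$ in our main result is needed: for two agents, PID is polynomial-time solvable with arbitrary shares (Theorem~\ref{thm-two}).

\section{Preliminaries}

\noindent
{\bf Profiles and shares.}
A \emph{profile} consists of agents $1,\dots,n$ with $n\ge2$, a set $I$ of $m$ items, and, for each agent $a$, a linear ordering $L^a$ of $I$ and a rational \emph{share} $w_a>0$. The shares sum to $1$. We number the agents so that $\eps=w_1\le w_2\le\dots\le w_n$. Note that $n\le 1/\eps\le D$. We write $L^a[1:p]$ for the set of the first $p$ items of $L^a$. For $K\subseteq I$, we write $K_a(p)$ for the set of the $p$ items of $K$ that come first in $L^a$.

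\medskip
\noindent
{\bf Proportionality.}
An allocation of $K$ is \emph{proportional} if every agent $a$ receives at least $w_ap$ items of $K_a(p)$, for each $p\le|K|$. In this case $a$ receives exactly $w_a|K|$ items, so $D$ divides $|K|$. A set $U\subseteq I$ is a \emph{solution} if the set $K=I\setminus U$ of \emph{kept} items has a proportional allocation. PID asks whether a given profile has a solution of size at most $k$. We may assume $D\le m$, as otherwise $I$ is the only solution.

\medskip
\noindent
{\bf Deadlines and obstructions.}
The $i$th \emph{deadline} of agent $a$ is $\lfloor (i-1)/w_a\rfloor+1$, the least $p$ with $\lceil w_ap\rceil\ge i$. The following is Hall's condition for the matching formulation of~\cite{PW,AGMW}.

\begin{lemma}\label{lem-hall}
A set $K$ has a proportional allocation if and only if
\begin{equation}\label{eq-hall}
\Bigl|\bigcup\nolimits_a K_a(p_a)\Bigr|\ \ge\ \sum\nolimits_a\lceil w_ap_a\rceil
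\end{equation}
holds for all $p_1,\dots,p_n\in\{0,\dots,|K|\}$.
\end{lemma}
\begin{proof}
For each agent $a$ and each of her deadlines $p\le |K|$, create a slot adjacent to the items of $K_a(p)$. There are at least $|K|$ slots, and a proportional allocation exists exactly if some matching covers all of them. The slots of one agent have nested neighborhoods. It therefore suffices to check Hall's condition for sets consisting of an initial segment of the slots of each agent, which gives~(\ref{eq-hall}).
\qed
\end{proof}

The matching formulation also shows that PID is in $\mathsf{NP}$. If (\ref{eq-hall}) fails, then it still fails after each positive $p_a$ is rounded down to a deadline of $a$. We call such a rounded violating vector an \emph{obstruction} for $K$, and $\max_a p_a$ its \emph{level}.

\section{One Small Share and at Least Three Agents}
\label{sec-hard}

Throughout this section we fix an integer $s\ge1$ and a share vector with
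$$n\ge3\qquad\text{and}\qquad \eps\le\frac1{25s}.$$
Our reduction uses agent~1 as a memory. The items come in blocks, which all agents rank in the same order, except that agent~1 postpones a few items to much later positions. Each postponed item that is kept moves her subsequent items forward by one position. Her share is so small that this never reduces the number of items she needs from a block. It does, however, affect where in the block these items may stand, and this lets later blocks test which items were deleted earlier.

\subsection{Basic Concepts: Blocks, Tests, and Switches}

\noindent
{\bf Blocks.}
A \emph{block} is a set $B$ of $hD+e$ items, where $h\ge1$ is an integer and $e\in\{0,\dots,4\}$ is the \emph{excess} of $B$. At most four of its items are \emph{marked}. The block comes with a list for each agent: the list of agent~1 orders the unmarked items, and every other list orders all of $B$.

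For an integer $d\ge0$, called the \emph{credit}, a set $U\subseteq B$ is a \emph{$d$-solution} if $B\setminus U$ can be allocated so that the following holds once $U$ is deleted from the lists. Each agent $a\ge2$ receives at least $w_ap$ of the first $p$ items of her list, and agent~1 receives at least $\eps(p-d)$ of the first $p$ items of hers, for every $p$ up to the length of the list. A $d$-solution is also a $d'$-solution for all $d'\ge d$.

\begin{lemma}\label{lem-cut}
Let $U$ be a $d$-solution for $B$ with $d\le2s+1$, and let $J\subseteq B$ satisfy $|J\setminus U|=hD+p$ for some integers $h\ge1$ and $p$. Suppose that, after deleting $U$, the list of agent~$1$ starts with at least $hD-4s-4$ items of $J$, and the list of each agent $a\ge2$ starts with at least $hD+p-o_a$ items of $J$, where $o_a\in\{0,1\}$. Then
\begin{equation}\label{eq-cut}
\sum\nolimits_{a\ge2}\lceil w_a(p-o_a)\rceil\ \le\ p .
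\end{equation}
If $p=0$, then any allocation witnessing that $U$ is a $d$-solution gives each agent $a$ exactly $w_ahD$ items of $J$, all from these starting segments.
\end{lemma}
\begin{proof}
Since $\eps(4s+4+d)<1$, agent~1 needs at least $\eps hD$ items from her starting segment. An agent $a\ge2$ needs at least $w_ahD+\lceil w_a(p-o_a)\rceil$ items from hers. Summing up gives~(\ref{eq-cut}). For $p=0$ all the ceilings vanish, so these demands exhaust $J\setminus U$.
\qed
\end{proof}

Whenever we apply Lemma~\ref{lem-cut}, the values $o_a$ that are not mentioned are $0$.

Most items of our blocks are \emph{fillers}. Each filler belongs to an agent, who receives it in all the allocations that we construct. In the list of an agent, $O$ stands for her own fillers, and `$\dots$' for the items that are not placed explicitly elsewhere in that list. Sets are listed in an arbitrary order unless we say otherwise, and marked items are always left out of the list of agent~1. When checking an allocation we use two simple facts. An agent's constraint at position $p$ implies her constraint at $p+1$ if she receives the item at $p+1$, and is implied by it otherwise.

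\medskip
\noindent
{\bf Tests.}
The first kind of block compares the credit with a threshold.

\begin{lemma}\label{lem-test}
For each $\ell\in\{0,\dots,2s+1\}$ there is a block of $D$ unmarked items, the \emph{test with threshold $\ell$}, for which $\emptyset$ is a $d$-solution if and only if $d\ge\ell$.
\end{lemma}
\begin{proof}
Take $w_aD$ fillers for each agent $a$. For $a\ge2$, let $R_a$ consist of $\lceil w_a\ell\rceil$ fillers of $a$, and let $R$ be the union of these sets. Then $|R|\ge(1-\eps)\ell>\ell-1$, so $|R|\ge\ell$. An agent $a\ge2$ lists $R_a$, then $\ell-|R_a|$ other items of $R$, then her remaining fillers, and then the rest. Agent~1 lists $\ell$ items of $R$, then her fillers, and then the rest.

If $d\ge\ell$, then giving all agents their fillers meets the constraints. If $d<\ell$, then agent~1 needs an item of $R$, while the other agents together need all of $R$.
\qed
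\end{proof}

\noindent
{\bf Switches.}
The second kind of block offers a choice. A \emph{switch for credit $d$} is a block with excess $e$ and marked items $x_1,x_2,x_3,x_4$ that has the following properties.
\begin{itemize}
\item[(a)] There is a $d$-solution of size $e$ whose marked items are exactly $x_1$ and $x_4$, and another whose marked items are exactly $x_2$ and $x_3$.
\item[(b)] Every $d$-solution of size at most $e$ has size exactly $e$, contains at least two marked items, and contains $x_4$ or both of $x_2$ and $x_3$.
\end{itemize}

\subsection{A Switch for Every Share Vector}

The next four lemmas together cover all share vectors under consideration. In each of them, $d$ is any integer with $1\le d\le 2s-1$. Each switch has at most $3D+4$ items and can be built in time polynomial in $D$.

\begin{lemma}\label{lem-sw1}
If $n\ge4$, then there is a switch for credit $d$.
\end{lemma}
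\begin{proof}
Here $w_2<1/3$ and $w_3<1/2$. The block has excess $3$ and consists of three parts.
\begin{itemize}
\item Part one has $D$ items: $w_aD$ fillers for each agent $a$. Let $g$ be one of the fillers of agent~4 in this part.
\item Part two has $D+2$ items: $x_2,x_3,x_4,y_1,y_2$, together with $w_aD-1$ fillers for each $a\in\{2,3,4\}$ and $w_aD$ fillers for each other agent $a$.
\item Part three has $D+1$ items: $x_1,y_3$, together with $w_4D-1$ fillers for agent~4 and $w_aD$ fillers for each other agent $a$.
\end{itemize}
In the lists below, $O$ and `$\dots$' refer to the respective part.
$$
\begin{array}{r@{\quad}l@{\quad}|@{\quad}l@{\quad}|@{\quad}l}
2: & O,\dots & x_2,x_4,x_3,y_1,O,\dots,g & O,\dots\\
3: & O,\dots & x_2,x_3,O,y_2,\dots & x_1,O,\dots,x_4\\
4: & O,\dots & x_4,O,y_2,\dots & x_1,O,y_3,\dots\\
\text{others}: & O,\dots & O,\dots & O,\dots
\end{array}
$$
Thus agent~2 postpones $g$ by one part, and agent~3 does the same with $x_4$.

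For (a), the first option is to delete $\{x_1,x_4,y_1\}$ and give $x_3$ to agent~2, $x_2$ to agent~3, and $y_2,y_3$ to agent~4. The second is to delete $\{x_2,x_3,y_3\}$ and give $y_1$ to agent~2, $y_2$ to agent~3, and $x_1,x_4$ to agent~4. Each agent $a$ receives $w_aD$ items from each part. She lists them first within that part, with three harmless exceptions. In part two, agent~2 starts with one foreign item, which stands only at position $D$ because $g$ is postponed. In the first option, agent~3 has the foreign item $x_3$ right after her item $x_2$, which is allowed as $2w_3<1$. In the second option, she starts part three with the foreign item $x_1$, which stands only at position $2D$ because $x_4$ is postponed.

For (b), let $U$ be a $d$-solution with $|U|\le3$. Let $J_i$ be the union of the first $i$ parts, and let $u_i=|U\cap J_i|$. Lemma~\ref{lem-cut} applies to $J_1$ with $p=-u_1$ and $o_2=1$, to $J_2$ with $p=2-u_2$ and $o_3=1$, and to $J_3$ with $p=3-u_3$. In all three cases, the left side of (\ref{eq-cut}) is at least $2$ for $p=1$ and equals $0$ for $p=-1$, so $p\ne\pm1$. For $J_1$ we also have $p\ne-2$, since $\lceil-3w_2\rceil=0$ and at most one agent has a share of $1/2$ or more. Hence $u_2\le2$, and then $u_1=0$.

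By Lemma~\ref{lem-cut}, each agent $a$ gets exactly $w_aD$ items of $J_1$. So in part two of their lists, agents~3 and~4 each need their first kept item, and agent~2 needs one of her first two. If $x_4$ and at least one of $x_2,x_3$ were kept, these three agents would compete for two items. Therefore $x_4\in U$ or $\{x_2,x_3\}\subseteq U$. As $u_2\ne1$, we get $u_2=2$, and so each agent $a$ gets exactly $2w_aD$ items of $J_2$. If $x_4\in U$, then also $x_1\in U$, because otherwise $x_1$ stands at position $2D+1$ for both agents~3 and~4, and both need it. Finally, $u_3\ne2$ gives $|U|=3$.
\qed
\end{proof}

\begin{lemma}\label{lem-sw2}
If $n=3$ and $w_2\le1/3$, then there is a switch for credit $d$.
\end{lemma}
\begin{proof}
Let $v=w_1+w_2<1/2$, $\eta=\lfloor1/v\rfloor$, and $\gamma=\lceil1/w_2\rceil$. Then $2\le\eta<\gamma$ and $\eta\le1/(2\eps)\le D/2$. The block has excess $2$. It consists of the four marked items, $\eps D$ fillers for agent~1, and $w_aD-1$ fillers for each $a\in\{2,3\}$. Choose a set $F$ of $\eta-2$ fillers of agent~3, and a set $G\supseteq F$ of $\gamma-2$ fillers of agents~1 and~3. The latter is possible because $\gamma=\lceil D/r\rceil\le D-r+1$ for the integer $r=w_2D$. The lists are
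$$
\begin{array}{r@{\quad}l}
1: & O,\dots,F\\
2: & O,\dots,x_1,x_4,x_3,x_2,G\\
3: & O\setminus F,\dots,F,x_4,x_1,x_2,x_3.
\end{array}
$$

For (a), delete $\{x_1,x_4\}$ or $\{x_2,x_3\}$. Give the last kept item of the third list ($x_3$ or $x_1$) to agent~2, and the other kept marked item to agent~3. The marked item of agent~2 is preceded in her list by $D-\gamma$ items, of which she receives $w_2D-1\ge w_2(D-\gamma)$. For agent~3 the critical position is $D-\eta$. Up to there she receives $w_3D-\eta+1$ items, which is at least $w_3(D-\eta)$ because $v\eta\le1$.

For (b), let $U$ be a $d$-solution with $|U|\le2$. Apply Lemma~\ref{lem-cut} to the whole block. Since $w_3>1/2$, inequality~(\ref{eq-cut}) fails for $p\in\{1,2\}$. So $|U|=2$, each agent $a$ gets exactly $w_aD$ items, and agent~1 gets no marked item. Consequently, an agent $a\in\{2,3\}$ gets at most $w_aq$ of her last $q$ kept items, for every $q$.

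Let $S=F\cup\{x_1,\dots,x_4\}$, the set of the last $\eta+2$ items of the third list. Agent~1 lists at least $D-\eta-2$ kept items before $F$. As $\eps(\eta+2+d)<1$, she gets all her items from among these, and thus none from $S$. Agent~2 gets at most one item of $S$, because $S$ lies within her last $\gamma+2$ items and $w_2(\gamma+2)<1+3w_2\le2$. On the other hand, agents~1 and~2 together get at least $v(\eta+1)>1$ of the last $\eta+1$ kept items of the third list. So these items cannot all lie in $S$, which means that $U\subseteq S$.

The last kept item of the third list lies in $S$ and cannot go to agent~3. It therefore goes to agent~2, and must be followed by at least $\gamma-1$ kept items in her list. If $x_3$ is kept, this forces $U=\{x_1,x_4\}$. If $x_3$ is deleted, then $x_2$ must be deleted too.
\qed
\end{proof}

\begin{lemma}\label{lem-sw3}
If $n=3$, $w_2>1/3$, and $w_3>1/2$, then there is a switch for credit~$d$.
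\end{lemma}
\begin{proof}
Here $1/3<w_2<1/2<w_3<2/3$. Let $X$ consist of $\eps D$, $w_2D$, and $w_3D-1$ fillers of agents 1, 2, and 3, respectively, and let $Y$ consist of $\eps D$, $w_2D-1$, and $w_3D-1$ further fillers of these agents. Let $g\in X$ be a filler of agent~2. The block consists of $X$, $Y$, the marked items, and one more item $y$, so it has $2D+2$ items. The lists are
$$
\begin{array}{r@{\quad}l}
1: & X,\ Y,\ y\\
2: & X,\ x_2,x_4,y,x_1,x_3,\ Y\\
3: & X\setminus\{g\},\ x_2,x_1,g,x_4,x_3,\ Y,\ y,
\end{array}
$$
where each agent puts her own fillers first within $X$ and within $Y$.

For (a), delete $\{x_1,x_4\}$ or $\{x_2,x_3\}$, give $y$ to agent~2, and give both kept marked items to agent~3. Agent~2 finds $y$ at position $D+1$, and $Y$ starts for her at position $D+3$; this suffices as $2w_2<1$. Agent~3 receives $w_3D-1\ge w_3(D-2)$ of her first $D-2$ items. She finds her marked items at positions $D-1$ and $D+1$, and $Y$ starts right after that.

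For (b), let $U$ be a $d$-solution with $|U|\le2$. Lemma~\ref{lem-cut} applies with $h=1$ and $o_3=1$ to each of the sets
$$J_1=X,\quad J_2=J_1\cup\{x_2\},\quad J_3=J_2\cup\{x_1,x_4,y\},\quad J_4=J_3\cup\{x_3\},$$
whose sizes are $D-1$, $D$, $D+3$, and $D+4$. The left side of (\ref{eq-cut}) is $-1$ for $p=-2$, and $4$ for $p=3$. Thus $p\notin\{-2,3\}$, that is,
$$|U\cap J_1|\ne1,\quad |U\cap J_2|\ne2,\quad |U\cap J_3|\ne0,\quad |U\cap J_4|\ne1.$$
It follows that $U$ consists of two items of $J_4\setminus X$.

With $o_3=0$, inequality~(\ref{eq-cut}) fails for $p\in\{-1,1,2\}$. This rules out $y\in U$ (take $J=J_4$ and $p=2$), as well as $U=\{x_1,x_2\}$ (take $J=X$ and $p=-1$) and $U=\{x_1,x_3\}$ (take $J=X\cup\{x_2,x_4\}$ and $p=1$). All remaining pairs satisfy~(b).
\qed
\end{proof}

\begin{lemma}\label{lem-sw4}
If $n=3$ and $w_3\le1/2$, then there is a switch for credit $d$.
\end{lemma}
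\begin{proof}
Here $1/2-\eps\le w_2\le w_3\le1/2$. Hence $\lceil w_2p\rceil=\lceil w_3p\rceil=\lceil p/2\rceil$ for $0\le p\le12s$.

A \emph{star} consists of an item called its center and a sequence of items called its leaves. Take $d-1$ large stars with five leaves each, and two small stars with three leaves each. One small star has $x_1$ and $x_4$ among its leaves, and the other has $x_2$ and $x_3$. The stars contain $6d+2\le12s$ items. Add $\eps D$ fillers for agent~1 and $w_aD-(3d-1)$ fillers for each $a\in\{2,3\}$, so that the block has $D+4$ items.

Agents~2 and~3 list the stars one after the other in the same order, followed by $O,\dots$. Within a star, agent~2 lists the center before the sequence of leaves, and agent~3 lists it after that sequence. Agent~1 lists the $d+1$ centers, followed by $O,\dots$.

For (a), delete one of the small stars. In each remaining star, give the odd-numbered leaves to agent~3 and the other items to agent~2. Both agents then receive the star items at the odd positions of their lists, $3d-1$ items each. Agent~1 has only $d$ foreign items before her fillers.

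For (b), let $U$ be a $d$-solution with $|U|\le4$. Suppose that some set of $p$ kept star items fills the first $p$ positions for both agents~2 and~3. Each of them needs $\lceil p/2\rceil$ of these items, so $p$ is even and agent~1 gets none of them. This applies to the kept items of any initial sequence of stars. Hence agent~1 gets no star item. Since she needs one of her first $d+1$ kept items, some center is deleted. If a leaf of its star were kept, then the first such leaf and the kept items of the earlier stars would form a set as above with odd $p$. So the whole star is deleted, and $U$ is a small star.
\qed
\end{proof}

\subsection{The Reduction}

\begin{theorem}\label{thm-hard}
Suppose we are given a 3-CNF formula $\varphi$ with $c\ge1$ clauses, and a share vector with $n\ge3$ and $\eps\le1/(150c)$. In time polynomial in $D$ we can construct a profile with these shares and $O(cD)$ items, and an integer $k$ with $1\le k\le24c$, such that the following holds. If $\varphi$ is satisfiable, then there is a solution of size $k$. Otherwise every solution has size at least $k+D$.
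\end{theorem}
\begin{proof}
We first express $\varphi$ as a problem of choosing intervals, a variant of interval selection as studied in scheduling~\cite{Spieksma}. Create a point of capacity $1$ for each occurrence of a literal, and a point of capacity $|C|-1$ for each clause $C$. Number the points $1,\dots,z$ so that the occurrences of each literal are consecutive and the clauses come last. Let $\kappa_t$ be the capacity of point $t$.

For each variable, create a pair of intervals: its positive occurrences and its negative occurrences. For each occurrence $o$ in a clause $C$, create the pair of intervals $\{o\}$ and $\{C\}$. Let $s\le6c$ be the number of pairs; note that $\eps\le1/(25s)$. A \emph{selection} picks one interval from each pair. It is \emph{valid} if every point $t$ is covered at most $\kappa_t$ times.

Interpret the interval picked for a variable as its false literal. The capacity of a clause says that the pair of at least one of its occurrences $o$ picks $\{o\}$. The capacity of $o$ allows this exactly if the literal is true. So a valid selection exists if and only if $\varphi$ is satisfiable.

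\smallskip
\noindent
{\bf Construction.}
We use disjoint blocks $B_0,B_1,\dots,B_s,T_1,\dots,T_z$, and every agent concatenates her lists for these blocks in this order. It remains to specify the blocks and to insert the marked items into the list of agent~1.

The block $B_0$ is the test with threshold $0$, in which we mark one filler of agent~2. Agent~1 ranks this item at the very end.

For $1\le j\le s$, the block $B_j$ is a switch for credit $2j-1$, given by Lemmas~\ref{lem-sw1}--\ref{lem-sw4}. Write the two (possibly empty) intervals of the $j$th pair as $[t_1,t_2)$ and $[t_3,t_4)$ with $1\le t_1\le t_2\le t_3\le t_4\le z+1$. Agent~1 ranks the item $x_i$ of $B_j$ between $T_{t_i}$ and the preceding block, or after $T_z$ if $t_i=z+1$. Let $b_j(t)$ be the number of indices $i\in\{2,4\}$ with $t<t_i$.

Finally, $T_t$ is the test with threshold $\max\{0,\,1+\sum_j b_j(t)-\kappa_t\}$, and $k\le 4s$ is the total excess of all blocks.

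\smallskip
\noindent
{\bf Decomposing a solution.}
Given $U\subseteq I$, define the \emph{credit at a block} as the number of kept marked items of earlier blocks that agent~1 ranks after this block. We claim that a set $U$ with $|U|\le k$ is a solution if and only if, for every block $B$, the set $U\cap B$ is a $d$-solution of size $e$, where $d$ is the credit at $B$ and $e$ is its excess.

We go through the blocks in order, maintaining the following invariant. The blocks before $B$ contain $hD$ kept items for some integer $h$, and each agent $a$ receives exactly $w_ahD$ of them, agent~1 only unmarked ones. Moreover, each earlier switch keeps at most two marked items. The last statement implies that the credit is at most $2j-1$ at $B_j$ for $j\geq 1$, and at most $2s+1$ at a test.

Under the invariant, an agent $a\ge2$ ranks $hD$ kept items before her list for $B$, and agent~1 ranks $hD-d$ kept items before hers. The proportionality constraints at positions within these lists are therefore precisely the constraints of a $d$-solution. The constraints of agent~1 at marked items inserted just before $B$ hold automatically, as their positions are at most $hD$. The same applies to the marked items after the last block.

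If $U\cap B$ is a $d$-solution of size $e$, then Lemma~\ref{lem-cut} with $J=B$ and $p=0$, together with (b) if $B$ is a switch, carries the invariant to the next block. This proves the ``if'' direction. Conversely, let $U$ be a solution. Then $U\cap B$ is a $d$-solution, and it remains to show that it has size $e$. Lemma~\ref{lem-cut} applies with $J=B$ and $p=e-|U\cap B|\ge-4s$. It gives $(1-\eps)p\le p$, so $p\ge0$ and $|U\cap B|\le e$. Equality is trivial if $e=0$, and follows from (b) if $B$ is a switch. This proves the claim.

\smallskip
\noindent
{\bf Correctness.}
The block $B_0$ contributes $1$ to the credit at $T_t$. The switch $B_j$ contributes the number of its kept items $x_i$ with $t<t_i$. If it keeps exactly $x_1$ and $x_4$, this number is $b_j(t)-1$ for $t\in[t_1,t_2)$, and $b_j(t)$ elsewhere. If it keeps exactly $x_2$ and $x_3$, the number is $b_j(t)-1$ for $t\in[t_3,t_4)$, and $b_j(t)$ elsewhere. So these two options correspond to picking the two intervals of the pair. By Lemma~\ref{lem-test}, all tests are passed exactly if the resulting selection is valid.

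Given a valid selection, use the corresponding options from (a). The credit at $B_j$ is then exactly $2j-1$, and the claim yields a solution of size $k$.

Conversely, consider a solution of size at most $k$. By the claim and (b), the kept marked items of each switch are either a subset of $\{x_1,x_4\}$, or at most two of $x_1,x_2,x_3$. In the first case they contribute at each test no more than $\{x_1,x_4\}$ would, and in the second case no more than $\{x_2,x_3\}$ would. The corresponding selection is therefore valid.

Finally, $m\equiv k\pmod D$, so the size of every solution is congruent to $k$ modulo~$D$. A solution of size greater than $k$ thus has size at least $k+D$.
\qed
\end{proof}

\begin{corollary}\label{cor-hard}
Fix $n\ge3$, and let the shares be part of the input. The following statements hold even if all agents but one have equal shares.
\begin{itemize}
\item[(i)] PID is $\mathsf{NP}$-complete.
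\item[(ii)] For every $\delta\in(0,1)$, it is $\mathsf{NP}$-hard to approximate the minimum size of a solution within a factor of $m^{1-\delta}$.
\item[(iii)] Assuming the ETH, PID has no $2^{o(k+1/\eps)}m^{O(1)}$ time algorithm.
\end{itemize}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm-hard} to the shares $(1,q,\dots,q)/D$ with $D=(n-1)q+1$. For $q=150c$ we get $m=O(c^2)$ and $k+1/\eps=O(c)$. This proves (i). It also proves (iii), because the ETH excludes a $2^{o(c)}$ time algorithm for \textsc{3-Sat}~\cite{IPZ}. For (ii), take $q=150c^r$ with a constant integer $r>2/\delta$. Then $m=O(c^{r+1})$, and the gap $(k+D)/k=\Omega(c^{r-1})$ exceeds $m^{1-\delta}$ for large $c$.
\qed
\end{proof}

\section{Shares Bounded Away from Zero}
\label{sec-count}

Large shares can still have a large common denominator, so that many deletions may be needed for reasons of divisibility alone. Instead of searching for a solution, we count the sets that are \emph{not} solutions, according to the lowest level at which they have an obstruction. This is the first-passage decomposition familiar from Markov chains~\cite{Feller}. It is efficient here because the situation at an obstruction has a short description.

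In this section $U$ ranges over the subsets of $I$ of size exactly $k$, and $K=I\setminus U$. We set $b=\lceil 2n/\eps\rceil$.

\subsection{Signatures}

For a level $\ell\in\{1,\dots,m-k\}$, let $R_a(\ell)$ consist of $\ell$ and all deadlines $p\le\ell$ of agent $a$ with $w_a(\ell-p)<n-1$. Such a deadline satisfies $\lceil w_a\ell\rceil-\lceil w_ap\rceil\le n-1$, so $|R_a(\ell)|\le n+1$.

Let $\pi_a(p)\in\{p,\dots,p+k\}$ be the position in $L^a$ of the $p$th kept item. The \emph{prefix} of $U$ at level $\ell$ is the tuple $\Q$ of the $n$ sets $L^a[1:\pi_a(\ell)]$. Its \emph{core} is the intersection of these sets. Its \emph{boundary} $\partial\Q$ consists of the items that lie in some but not all of them. The \emph{signature} of $U$ at level $\ell$ consists of $\ell$, the positions $\pi_a(p)$ for all $a$ and all $p\in R_a(\ell)$, and the set $U\cap\partial\Q$.

\begin{lemma}\label{lem-narrow}
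The signature of $U$ at level $\ell$ determines whether $K$ has an obstruction of level $\ell$, and this can be decided from it in $(n+2)^nm^{O(1)}$ time. If there is such an obstruction, then $|K\cap\partial\Q|\le b$.
\end{lemma}
\begin{proof}
Let $(p_1,\dots,p_n)$ be an obstruction of level $\ell$, let $V=\bigcup_aK_a(p_a)$, and let $u=|V|$. Then $\ell\le u\le\sum_a\lceil w_ap_a\rceil-1<\sum_aw_ap_a+n-1$, and hence
\begin{equation}\label{eq-narrow}
\sum\nolimits_a w_a(\ell-p_a)\ \le\ \sum\nolimits_a w_a(u-p_a)\ <\ n-1 .
\end{equation}
A kept boundary item lies in $V\setminus K_a(p_a)$ or in $K_a(\ell)\setminus K_a(p_a)$ for some $a$. So there are at most $2\sum_a(u-p_a)\le b$ of them.

By (\ref{eq-narrow}), each $p_a$ lies in $R_a(\ell)\cup\{0\}$. It thus suffices to evaluate (\ref{eq-hall}) for at most $(n+2)^n$ vectors with maximum entry $\ell$. For each of them, the union in (\ref{eq-hall}) consists of all kept core items and of the kept boundary items lying in $L^a[1:\pi_a(p_a)]$ for some $a$ with $p_a>0$. The latter are known from the signature. The number of the former is $\ell$ minus the number of kept boundary items in $L^1[1:\pi_1(\ell)]$.
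\qed
\end{proof}

We call a signature \emph{bad} if it belongs to some set $U$ and indicates an obstruction. Let $\mu(\sigma)$ be the number of sets $U$ with signature $\sigma$, and $\mu(\sigma,\tau)$ the number of those having both signatures $\sigma$ and $\tau$, at their respective levels. Let $f(\sigma)$ be the number of sets $U$ with signature $\sigma$ for which $K$ has no obstruction of a lower level.

\begin{lemma}\label{lem-product}
Let $\sigma$ and $\tau$ be bad signatures at levels $\ell<\ell'$. Of the sets counted by $f(\sigma)$, exactly $f(\sigma)\mu(\sigma,\tau)/\mu(\sigma)$ have signature $\tau$.
\end{lemma}
\begin{proof}
Let $C$ be the core of the prefix specified by $\sigma$, and let $U$ and $U'$ both have signature $\sigma$. They contain equally many core items, so $U''=(U\cap C)\cup(U'\setminus C)$ has size $k$. It agrees with $U$ on the core and on the boundary, so every agent has the same first $\ell$ kept items under $U''$ as under $U$. Hence $U''$ has signature $\sigma$, and leaves the same obstructions of level below $\ell$ as $U$.

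At level $\ell'$, however, $U''$ has the same signature as $U'$. Indeed, the positions $\pi_a(p)$ with $p\ge\ell$ agree, because they agree for $p=\ell$ and the two sets differ only within $C$. Any $p\in R_a(\ell')$ with $p<\ell$ lies in $R_a(\ell)$, so $\pi_a(p)$ is fixed by $\sigma$. Finally, the boundary at level $\ell'$ is disjoint from $C$.

So the sets with signature $\sigma$ form a Cartesian product of choices inside $C$ and choices outside $C$. Being counted by $f(\sigma)$ depends only on the first factor, and having signature $\tau$ depends only on the second.
\qed
\end{proof}

\subsection{Counting the Solutions}

\begin{theorem}\label{thm-count}
We can count the solutions of size $k$, and find one if it exists, in time $(k+2)^{O(n^2)}\binom{k+b}{k}^2m^{O(1)}$, where $b=\lceil2n/\eps\rceil$. This is at most $(k+2)^{O(n/\eps)}m^{O(1)}$, and for fixed $n$ it is at most $2^{O(k+1/\eps)}m^{O(1)}$. In particular, PID is polynomial-time solvable if all shares are at least a fixed positive constant.
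\end{theorem}
\begin{proof}
There are at most $m(k+1)^{n(n+1)}$ ways to choose the level and the positions of a signature, and these determine $\partial\Q$. By Lemma~\ref{lem-narrow}, a bad signature splits $\partial\Q$ into at most $k$ deleted and at most $b$ kept items. This can be done in at most $(k+1)\binom{k+b}{k}$ ways. We list all these candidates.

Having a given signature means that certain items are kept, certain items are deleted, and at most $n(n+1)$ given sets $L^a[1:\pi_a(p)]$ each contain a given number of deleted items. We can therefore compute $\mu(\sigma)$ and $\mu(\sigma,\tau)$ by dynamic programming over the items, with one counter for each of these sets and one for $|U|$. The counters range over $\{0,\dots,k\}$, so this takes $(k+2)^{O(n^2)}m^{O(1)}$ time. Using these values and Lemma~\ref{lem-narrow}, we identify the bad signatures.

Classify the sets with a bad signature $\tau$ by their bad signature of lowest level. Lemma~\ref{lem-product} gives
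$$f(\tau)=\mu(\tau)-\sum_{\sigma}\frac{f(\sigma)\,\mu(\sigma,\tau)}{\mu(\sigma)},$$
where $\sigma$ runs over the bad signatures of lower level than $\tau$. We evaluate this in order of increasing level; all numbers have $O(m)$ bits. By Lemma~\ref{lem-hall}, the number of solutions of size $k$ is $\binom mk-\sum_\tau f(\tau)$, with the sum taken over all bad signatures.

The argument is unchanged if we count only sets $U$ that avoid a given set of forbidden items. To find a solution, we go through the items and forbid each one whenever the count remains positive; the items left over form a solution. The simplified bounds follow from $\binom{k+b}{k}\le\min\{(k+1)^b,2^{k+b}\}$ and $n\le1/\eps$. To solve PID we try all sizes up to $k$.
\qed
\end{proof}

\section{Two Agents}
\label{sec-two}

Let $n=2$. If $\eps>1/4$, then Theorem~\ref{thm-count} applies, so we assume $\eps\le1/4$. Fix a positive multiple $M$ of $D$, and let $r=\eps M$. We show how to decide whether some set of $M$ items has a proportional allocation.

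For $1\le j\le r$, let
$$\alpha_j=\lfloor(j-1)/\eps\rfloor+1\qquad\text{and}\qquad\beta_j=\lceil j/\eps\rceil .$$
We write $x\prec y$ if agent~2 prefers $x$ to $y$, and we let $Q(x)=\{y\in I\mid y\preceq x\}$. The \emph{rank} of an item $x\in K$ is $|K\cap Q(x)|$. The next lemma shows that two items per deadline of agent~1 suffice to certify proportionality.

\begin{lemma}\label{lem-witness}
A set $K$ of $M$ items has a proportional allocation if and only if, for each $j\in\{1,\dots,r\}$, the set $K_1(\alpha_j)$ contains an item of rank at least $\beta_j$ and, if $j\ge2$, two items of rank at least $\beta_{j-1}$.
\end{lemma}
\begin{proof}
In a proportional allocation, agent~1 gets at least $j$ items of $K_1(\alpha_j)$. By the constraints of agent~2, she gets at most $\eps(\beta_i-1)<i$ items of rank below $\beta_i$. Taking $i=j$ and $i=j-1$ proves necessity.

For sufficiency we verify~(\ref{eq-hall}). Let $j=\lceil\eps p_1\rceil$ and $h=\lfloor\eps p_2\rfloor$. Then (\ref{eq-hall}) says that $|K_1(p_1)\setminus K_2(p_2)|\ge j-h$, so we may assume $j>h$. We have $p_1\ge\alpha_j$ and $p_2<\beta_{h+1}$. For $j-h\in\{1,2\}$, the inequality thus follows from the hypothesis. For $j-h\ge3$, it follows from $p_1-p_2>(j-h-2)/\eps\ge j-h$.
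\qed
\end{proof}

\noindent
{\bf Skeletons.}
Consider pairs $(P_j,W_j)$ for $1\le j\le r$, where $P_j$ is a set of the form $L^1[1:p]$, and $W_j\subseteq P_j$ has size $\min\{j,2\}$. Let $x_j$ and $y_j$ be the last and the first item of $W_j$ under $\prec$. Let $Q_j=Q(x_j)\cap Q(y_{j+1})$ for $j<r$, and $Q_r=Q(x_r)$. Set $P_0=W_0=\emptyset$ and $\alpha_0=0$. We call these pairs a \emph{skeleton} if the following conditions hold for $1\le j\le r$.
\begin{itemize}
\item[(S1)] $P_{j-1}\subseteq P_j$, $\;W_j\cap P_{j-1}\subseteq W_{j-1}$, and $W_{j-1}\setminus W_j\subseteq Q(y_j)$.
\item[(S2)] $P_j\setminus P_{j-1}$ contains at least $\alpha_j-\alpha_{j-1}$ items of $Q(y_j)\cup W_j$.
\item[(S3)] $\alpha_i-|W_i\setminus Q_j|+|Q_j\setminus P_i|\ge\beta_j$ for each $i\in\{j,j+1\}$ with $i\le r$.
\end{itemize}

\begin{lemma}\label{lem-skeleton}
Some set of $M$ items has a proportional allocation if and only if there is a skeleton. Such a set can be computed from a skeleton in polynomial time.
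\end{lemma}
\begin{proof}
Given such a set $K$, let $P_j$ be the shortest initial segment of $L^1$ containing $K_1(\alpha_j)$, and let $W_j$ consist of the last $\min\{j,2\}$ items of $K_1(\alpha_j)$ under $\prec$. Conditions (S1) and (S2) are immediate. Lemma~\ref{lem-witness} gives $|K\cap Q_j|\ge\beta_j$. At most $\alpha_i-|W_i\setminus Q_j|$ items of $K\cap Q_j$ lie in $P_i$, and at most $|Q_j\setminus P_i|$ lie outside it. This proves (S3).

Conversely, take a skeleton, and let $W=W_1\cup\dots\cup W_r$. By (S1) and induction, $W\cap P_i=W_1\cup\dots\cup W_i$, and $W_i$ consists of the last $\min\{i,2\}$ items of this set under $\prec$. In particular, $y_2\preceq y_3\preceq\dots\preceq y_r$, and
\begin{equation}\label{eq-W}
(W\cap P_i)\setminus Q_j=W_i\setminus Q_j\qquad\text{for } i\in\{j,j+1\},\ i\le r.
\end{equation}

Set $P_{r+1}=I$ and $\alpha_{r+1}=M$. Call a set $K$ \emph{admissible} if $|K\cap P_i|\le\alpha_i$ for $0\le i\le r+1$. The set $W$ is admissible, since $|W\cap P_i|\le2i-1$ for $1\le i\le r$. Starting from $K=W$, we scan the items in the order $L^2$, and add each item to $K$ if the result is admissible.

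We claim that $|K\cap Q_j|\ge\beta_j$ at the moment when $Q_j$ has been scanned. Let $i\ge0$ be the largest index with $|K\cap P_i|=\alpha_i$ at this moment. Every item rejected so far lies in $P_i$, so $Q_j\setminus P_i\subseteq K$. Also, $K\setminus Q_j=W\setminus Q_j$. Hence $|K\cap Q_j|$ equals
$$\Phi(i):=\alpha_i-|(W\cap P_i)\setminus Q_j|+|Q_j\setminus P_i|.$$
We show that $\Phi(i)\ge\beta_j$ for every $i\in\{0,\dots,r+1\}$.

If $i\in\{j,j+1\}$ and $i\le r$, this follows from (S3) and (\ref{eq-W}). If $j=r$ and $i=r+1$, then $W\subseteq Q_r$ gives $\Phi(i)=M=\beta_r$.

For $1\le l\le j$ we have
$$\Phi(l-1)-\Phi(l)=|(P_l\setminus P_{l-1})\cap(Q_j\cup W)|-(\alpha_l-\alpha_{l-1}).$$
For $l\ge2$ this is non-negative by (S2), since $Q(y_l)\subseteq Q_j$. For $l=1$ it is non-negative because $W_1\subseteq P_1$ and $\alpha_1=1$. Thus $\Phi(i)\ge\Phi(j)\ge\beta_j$ for all $i<j$.

Finally, let $i\ge j+2$. By (\ref{eq-W}), at most $2(i-j)$ items of $W\cap P_i$ lie outside $Q_j$. Using $\eps\le1/4$, we get $\Phi(i)\ge(i-1)/\eps-2(i-j)\ge j/\eps$. As $\Phi(i)$ is an integer, the claim follows.

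The final set $K$ is admissible and has at least $\beta_r=M$ items, so $|K|=M$. Admissibility also gives $W_j\subseteq K_1(\alpha_j)$. By the claim, $x_j$ has rank at least $\beta_j$, and so do both items of $W_{j+1}$ if $j<r$. Lemma~\ref{lem-witness} now yields a proportional allocation of $K$.
\qed
\end{proof}

\begin{theorem}\label{thm-two}
For two agents, a solution of minimum size can be found in polynomial time, even if the shares are part of the input.
\end{theorem}
\begin{proof}
If $\eps>1/4$, use Theorem~\ref{thm-count}. Otherwise, try each positive multiple $M\le m$ of $D$. There are $O(m^3)$ choices for each pair $(P_j,W_j)$, and each of the conditions (S1)--(S3) involves only two consecutive pairs. Finding a skeleton is therefore a path problem in a layered graph of polynomial size. Apply Lemma~\ref{lem-skeleton} to the largest $M$ that has a skeleton, and delete all items if there is none.
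\qed
\end{proof}

\section{Conclusion}

For three agents, the tractability of PID depends on their shares being large. With any fixed positive lower bound on the shares, the solutions can even be counted in polynomial time. With at least three agents and one share of size $\eps$, the problem can express formulas of size linear in $1/\eps$, whatever the other shares are. Unless $\mathsf{P}=\mathsf{NP}$, two is the only number of agents $n\geq 2$ for which PID is tractable with arbitrary shares.

For three agents, our algorithm is fixed-parameter tractable in the combined parameter $(k,1/\eps)$. We do not know whether either parameter suffices on its own. It would also be interesting to know whether the two-agent algorithm extends to preferences with ties, or to items with individual deletion costs.

\end{document}
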